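# Where Must the Error Bound Hold? Tight Lower Bounds for Primal-Dual Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Li derive quadratic growth of the smoothed duality gap from a KKT error bound. Their proof uses the bound only on *crosses*, that is, at points that differ from a saddle point in the primal variable alone or in the dual variable alone. We determine what this weaker hypothesis is worth for linearly constrained composite convex problems of unrestricted dimension. Normalize the smoothness constant and the constraint norm to one. Let the error-bound constant be $\gamma\le1/35$, let some saddle point have norm at most $R$, and let $\varepsilon\le R/100$. Getting within distance $\varepsilon$ of a solution takes $\Theta(\gamma^{-2}\log(R/\varepsilon))$ oracle calls if the bound holds on all crosses. It takes $\Theta(\gamma^{-2}R/\varepsilon)$ calls if the bound holds only on the cross through that saddle point. Both lower bounds cover randomized methods. The first uses quadratic programs, and the second uses a nonsmooth term accessed through its proximal mapping.

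## 1 Introduction

We study the convex problem

$$\min_{x\in\mathbb R^n}\ f(x)+h(x)\quad\text{subject to}\quad Ax\le b,\tag{1}$$

where $f$ is smooth and convex, and $h$ is proper, closed and convex. After dividing the data by a common constant, we may assume that $\nabla f$ is $1$-Lipschitz and $\|A\|\le1$. The saddle-point form of (1) is

$$\min_x\max_{y\ge0}\ \mathcal L(x,y)=f(x)+h(x)+y^T(Ax-b).\tag{2}$$

Write $\mathcal Z=\mathbb R^n\times\mathbb R^m_+$. The saddle points form a product $\mathcal Z^\star=\mathcal X^\star\times\mathcal Y^\star$, and $\mathcal L^\star$ is their common value.

Liu and Li [13] split the smoothed duality gap centered at $(x^\star,y^\star)$ into two halves. They bound one half by applying a KKT error bound at $(x,y^\star)$, and the other by applying it at $(x^\star,y)$. This suggests two improvements. One could assume only these separate primal and dual bounds and hope for the same complexity. One could also assume them at a single well-chosen saddle point and hope to keep a linear rate. We show that both hopes fail for every method in the standard oracle model, and we find the exact cost of each weakening.

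## 2 Error Bounds on Crosses

**Definition 1.** *The KKT residual at $z=(x,y)\in\mathcal Z$ is*

$$F(z)=\begin{bmatrix}F_x\\F_y\end{bmatrix}=\begin{bmatrix}x-\operatorname{prox}_h(x-\nabla f(x)-A^Ty)\\ y-[y+Ax-b]_+\end{bmatrix}.$$

*The cross through $z^\star\in\mathcal Z^\star$ is the set of $(x,y)\in\mathcal Z$ with $x=x^\star$ or $y=y^\star$.*

For $h=0$, the norm of $F$ is within a factor $\sqrt2$ of the norm of the residual $F_1$ in [13]. Let $\mathcal B=\{z\in\mathcal Z:\|z\|\le10R\}$. We compare three hypotheses, listed from strongest to weakest.

**Assumption 1.** *There is a saddle point $\bar z$ with $\|\bar z\|\le R$, and the inequality*

$$\gamma\cdot\operatorname{dist}(z,\mathcal Z^\star)\le\|F(z)\|\tag{3}$$

*holds*

- ***(full)*** *at every $z\in\mathcal B$; or*
- ***(all)*** *at every $z\in\mathcal B$ on the cross through any saddle point; or*
- ***(one)*** *at every $z\in\mathcal B$ on the cross through $\bar z$.*

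**Definition 2** ([7]). *The smoothed duality gap, with smoothing parameter one, is*

$$G(z;z^\star)=\sup_{\hat z\in\mathcal Z}\Big\{\mathcal L(x,\hat y)-\mathcal L(\hat x,y)-\tfrac12\|\hat z-z^\star\|^2\Big\}.$$

**Definition 3.** *An oracle call takes any $x$, $y$ and $\tau>0$, and returns*

$$f(x),\quad\nabla f(x),\quad\operatorname{prox}_{\tau h}(x),\quad\operatorname{prox}_{\tau(f+h)}(x),\quad Ax-b,\quad A^Ty.$$

*A method may be randomized and may compute freely between calls. The complexity of a class is the least $T$ such that some method using $T$ calls finds $\hat x$ with $\operatorname{dist}(\hat x,\mathcal X^\star)\le\varepsilon$, with probability at least $1/2$, on every problem of the class in every dimension. The method knows the parameters of the class.*

This model includes both exact and linearized PDHG. Our examples have equality constraints, for which we take $y\in\mathbb R^m$ and $F_y=b-Ax$. The next lemma puts them in the form (1).

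**Lemma 1.** *Suppose a problem with constraints $Ax=b$ and $\|A\|\le1/\sqrt2$ satisfies a version of Assumption 1. Then so does the problem with constraints $Ax\le b$, $-Ax\le-b$, and one oracle call for the former answers one call for the latter.*

*Proof.* The second Lagrangian is the first composed with the surjection $(x,y^+,y^-)\mapsto(x,y^+-y^-)$. This gives the claim about oracles, and shows that the new saddle points are the preimages of the old ones. The map sends crosses into crosses and does not increase norms when $y^\pm\ge0$.

The block $F_x$ is unchanged, and the new $F_y$ has norm at least $\|Ax-b\|$. Any change $e$ of $y^+-y^-$ is realized by adding $([e]_+,[-e]_+)$, which has the same norm. Hence distances to the saddle set do not increase, and $\bar z$ has a preimage of equal norm. □

## 3 From Error Bound to Complexity

We begin with the argument of [13, Lemmas 2–4], adapted so that $h$ stays in the residual.

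**Lemma 2.** *Suppose that (3) holds on the part of the cross through $z^\star$ that lies in $\mathcal B$, and that $\|z^\star\|\le7R$. Then, with $\alpha=\gamma^2/4$,*

$$G(z;z^\star)\ge\alpha\cdot\operatorname{dist}^2(z,\mathcal Z^\star)\quad\text{for all }z\in\mathcal Z\text{ with }\|z\|\le7R.\tag{4}$$

*Proof.* We have $G(z;z^\star)=\mathcal P(x)+\mathcal D(y)$, where

$$\begin{aligned}\mathcal P(x)&=\mathcal L(x,y^\star)-\mathcal L^\star+\max_{\hat y\ge0}\Big\{(\hat y-y^\star)^T(Ax-b)-\tfrac12\|\hat y-y^\star\|^2\Big\},\\ \mathcal D(y)&=y^T(b-Ax^\star)+\max_{\hat x}\Big\{\mathcal L(x^\star,y)-\mathcal L(\hat x,y)-\tfrac12\|\hat x-x^\star\|^2\Big\}.\end{aligned}$$

Smoothness of $f$, convexity of $h$ and optimality of the proximal point give

$$\mathcal L(x-\theta F_x,y)\le\mathcal L(x,y)-(\theta-\theta^2/2)\|F_x\|^2\qquad(0\le\theta\le1).$$

Take $\theta=1$ at $(x,y^\star)$ and use strong concavity in $\hat y$. This gives $\mathcal P(x)\ge\frac12\|F(x,y^\star)\|^2$. Take $\theta=1/2$ at $(x^\star,y)$ and use $y^T(b-Ax^\star)\ge\|\min(y,b-Ax^\star)\|^2=\|F_y\|^2$. This gives $\mathcal D(y)\ge\frac14\|F(x^\star,y)\|^2$. Both points lie in $\mathcal B$, so (3) applies. □

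*Remark.* For nonlinear constraints, the factor $L(1+\sqrt mR)$ in [13, Theorem 1] cannot be removed by any argument that uses only crosses. Take $f=\frac L2\|x\|^2$ and $g_i=\gamma x_i+\frac L2\|x\|^2$ for $i\le m=n$, with $\gamma\le L$. The origin is the only saddle point, and $\|\nabla_x\mathcal L\|\ge\gamma\|z\|$ on its cross. With smoothing parameter $\xi$, the gap at $(0,y)$ is $\gamma^2\|y\|^2/(2\xi+2L(1+\|y\|_1))$. Now choose $y=R\mathbf 1/\sqrt m$.

**Theorem 1.** *Let $0<\gamma\le1/35$ and $0<\varepsilon\le R/100$. Up to absolute constants, the complexities of (1) under the three versions of Assumption 1 are*

$$T_{\rm full}\asymp\frac1\gamma\log\frac R\varepsilon,\qquad T_{\rm all}\asymp\frac1{\gamma^2}\log\frac R\varepsilon,\qquad T_{\rm one}\asymp\frac1{\gamma^2}\cdot\frac R\varepsilon.$$

*Restarted versions of PDHG attain all three. The first two lower bounds hold already for $h=0$ and quadratic $f$. The third holds for $f=0$, known $A$ and $b$, and an indicator function $h$.*

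The first estimate is essentially known and is included for comparison. The new content is in the other two lower bounds. They also show why quadratic growth has to be assumed uniformly over centers.

**Corollary 1.** *Let $0<\alpha\le1/4900$ and $0<\varepsilon\le R/100$, and consider problems (1) with a saddle point $\bar z$ of norm at most $R$. If (4) holds for every saddle point $z^\star$ of norm at most $7R$, the complexity is $\Theta(\alpha^{-1}\log(R/\varepsilon))$. If (4) is assumed only for $z^\star=\bar z$, it is $\Theta(\alpha^{-1}R/\varepsilon)$.*

Both statements follow from the next four lemmas. We treat a single cross first.

**Lemma 3.** *Let $\gamma\le1/35$ and $T\ge1/(18\gamma^2)$. There is a random problem satisfying **(one)** on which every method using $T$ calls has, with probability at least $0.9$,*

$$\operatorname{dist}(\hat x,\mathcal X^\star)\ge\frac R{404\,\gamma^2T}.$$

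*Proof.* The idea is to hide a chain of constraints in $h$. One multiplier charges for slack in every link of the chain, which gives the primal error bound. However, each projection uncovers only one link.

*Construction.* Set

$$N=2T,\quad r=\frac R{101\gamma^2N},\quad a=\frac r{\sqrt N},\quad\omega=3\gamma\sqrt N\ge1,\quad\delta=\frac1{10N}.$$

Let $v_1,\dots,v_N$ be a uniformly random orthonormal family in $\mathbb R^d$, with $d$ large. For $x=(u,s,w)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$, write $u_i=v_i^Tu$ and $s_i=v_i^Ts$. Define $t\in\mathbb R^N$ recursively by

$$t_i=s_i+\delta\Big(w+\sum_{j<i}t_j\Big).\tag{5}$$

The linear map $(t,w)\mapsto(s_1,\dots,s_N,w)$ is within $\delta N=0.1$ of the identity in operator norm. With $u_0=a$ and $t_0=0$, let $C_k$ be the polyhedron defined by

$$|u_i|\le a,\quad t_i\ge0\quad(i\le k),\qquad\omega\sum_{i=1}^k[u_{i-1}-u_i-t_{i-1}-t_i]_+\le w.\tag{6}$$

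Take $f=0$ and the equality constraint $Ax:=\frac12(s,w)=0$. For now, let $h$ be the indicator of $C=C_N$. Then

$$\mathcal X^\star=\{(u,0,0):u_1=\dots=u_N=a\},$$

and its smallest element $\bar x$ has norm $r$.

*The dual error bound.* Let $K$ be the cone of pairs $(s,w)$ with $t\ge0$ and $w\ge0$. For each $x^\star=(u^\star,0,0)\in\mathcal X^\star$,

$$\{u^\star\}\times K\subseteq C\subseteq\mathbb R^d\times K.$$

Hence $\mathcal Y^\star$ is the dual cone of $K$, and $\Pi_C(u^\star,-y/2)=(u^\star,\Pi_K(-y/2))$, where $\Pi$ denotes projection. Moreau's decomposition gives $\|F(x^\star,y)\|=\frac12\operatorname{dist}(y,\mathcal Y^\star)$.

*The primal error bound.* Let $\beta=15\gamma\omega r$, and define $\bar y\in\mathcal Y^\star$ by $\bar y^TAx=\beta\sum_it_i$. Then $\|\bar y\|\le\frac{20}9\beta\sqrt N=100\gamma^2Nr$. Since $r\le9\gamma^2Nr$, the point $\bar z=(\bar x,\bar y)$ has norm at most $R$.

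Fix any $x$, and put

$$x^+=\Pi_C(x-A^T\bar y)=(u,s,w),\qquad g=x-x^+,\qquad\varphi=\|F(x,\bar y)\|.$$

We have $\varphi^2=\|g\|^2+\|Ax\|^2$, so $\|(s,w)\|\le\|g\|+2\|Ax\|\le\sqrt5\,\varphi$. Let $e=(\sum_i(a-u_i)^2)^{1/2}$, which is at most $2r$.

- If $t=0$, then (6) gives $w\ge\omega\max_i(a-u_i)\ge3\gamma e$.
- If $t\ne0$, replace $(t,w)$ by $(0,w+2\omega\|t\|_1)$ and keep all other components of $x^+$. This gives $x'\in C$ with $\|x^+-x'\|\le1.1\sqrt5\,\omega\|t\|_1\le2.5\,\omega\|t\|_1$. The projection inequality reads $\beta\|t\|_1\le g^T(x^+-x')$. Therefore $\|g\|\ge6\gamma r\ge3\gamma e$.

In both cases $3\gamma e\le\sqrt5\,\varphi$, and so

$$\operatorname{dist}(x,\mathcal X^\star)\le\|g\|+\|(s,w)\|+e\le\Big(1+\sqrt5+\frac{\sqrt5}{3\gamma}\Big)\varphi\le\frac\varphi\gamma.$$

Thus **(one)** holds.

Now redefine $h$ as the indicator of $C\cap B$, where $B=\{\|x\|\le20R\}$. For $z\in\mathcal B$, the points $\Pi_C(x-A^Ty)$ and $\Pi_{\mathcal X^\star}(x)$ already lie in $B$. Also, $\bar x$ is interior to $B$, so $\mathcal Y^\star$ is unchanged. Hence **(one)** still holds.

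*Each call reveals one direction.* Consider an idealized run whose $k$-th call uses $C_k\cap B$ in place of $C\cap B$. Regard the output as query $T+1$. Query $k$ then depends only on $v_1,\dots,v_{k-1}$ and the method's random seed.

Let $\rho_k$ be the norm of the part of this query's $(u,s)$ that is orthogonal to those vectors, and let $\eta=\delta a/16$. Conditionally, each $v_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. By Chebyshev's inequality and a union bound, for large $d$ the following holds with probability at least $0.9$:

$$|u_i|,\ |s_i|\le\frac{\eta\rho_k}{40R}\quad\text{for every query }k\le T+1\text{ and every }i\ge k.\tag{7}$$

Assume (7). We claim that every idealized answer lies in $C$. Since $C\subseteq C_k$, the idealized and real runs then coincide.

Let $x$ be query $k\le T$. Introducing a multiplier for the ball shows that the answer is $x^+=\Pi_{C_k}(\lambda x)$ for some $\lambda\in(0,1]$. This projection preserves the parts of $\lambda u$ and $\lambda s$ orthogonal to $v_1,\dots,v_k$. By (7), their joint norm is at least $\lambda\rho_k/2$, so $\lambda\rho_k\le40R$. Thus the coordinates of $\lambda x$ with index $i\ge k$ have absolute value at most $\eta$.

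From here on, coordinates refer to $x^+$. We have $|u_i|,|s_i|\le\eta$ for $i>k$, and we also have

$$u_k-t_k\le2\eta.\tag{8}$$

Otherwise $u_k>0$ and $u_k-s_k>2\eta$, because $t_k\ge\max(s_k,0)$. Decreasing $u_k$ and increasing $s_k$ by the same small amount would then stay in $C_k$ and move closer to $\lambda x$, a contradiction.

Summing the brackets in (6) gives $a-(u_k-t_k)\le w+2\sum_{j\le k}t_j$. By (8), $w+\sum_{j\le k}t_j\ge a/4$. Induction in (5) now gives $t_i\ge\delta a/4-\eta=3\eta$ for all $i>k$. For these $i$,

$$(u_{i-1}-t_{i-1})-u_i-t_i\le2\eta+\eta-3\eta=0.$$

So $x^+\in C$, as claimed.

Finally, if $\|\hat x\|>40R$, its distance to $\mathcal X^\star\subseteq B$ exceeds $20R$. Otherwise (7) gives $|\hat u_i|\le\eta\le a/4$ for $i>T$. The distance is then at least $\frac34a\sqrt T\ge r/2=R/(404\gamma^2T)$. Lemma 1 converts the problem to the form (1). □

For the remaining lower bounds, consider $h=0$, a convex quadratic $f$ with Hessian $Q$, and constraints $Ax=b$. Call such a problem *layered* if it has a unique saddle point and its primal and dual coordinates carry positive integer levels such that:

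- $b$ and $\nabla f(0)$ are supported on level one;
- every nonzero entry of $A$, $Q$ and $(I+\tau Q)^{-1}$, for all $\tau>0$, joins coordinates whose levels differ by at most one.

Let $x^\star_{>T}$ denote the part of the solution on levels above $T$.

**Lemma 4.** *For every layered problem and every $T$, there is a random quadratic problem with the same $\|Q\|$, $\|A\|$ and $\|z^\star\|$, and the same global constants in (3), both on the cross and on the whole space. On it, every method using $T$ calls has error at least $\frac12\|x^\star_{>T}\|$ with probability at least $0.9$.*

*Proof.* Take the direct sum of the problem with $d-1$ copies in which $b=0$ and $\nabla f(0)=0$. The variables are matrices in $\mathbb R^{n\times d}$ and $\mathbb R^{m\times d}$, and the primal solution is $x^\star e_1^T$. Hide these two Euclidean spaces by independent Haar-distributed orthogonal maps. The norm of the saddle point is unchanged. The other constants in the statement are determined by singular values, so they are unchanged as well.

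Sample the orthogonal maps lazily. Given its values on the span of the vectors seen so far, each map is uniform among its orthogonal extensions. Hence the new component of a query, in the original coordinates, can be generated by projecting a fresh Gaussian matrix off that span and rescaling. Each answer is computed in the original coordinates, and the map is then extended to it.

Draw in advance the $T+1$ pairs of Gaussian matrices needed for the queries and the output. Let $W\subseteq\mathbb R^d$ be the span of all their rows. We claim that, in the original coordinates, every query and answer up to call $k$ has all its rows of level above $k$ in $W$. Indeed, a query is a combination of earlier matrices and a Gaussian matrix, and an oracle call mixes only rows of equal or adjacent levels.

The output has the same property with $k=T$. Its error is therefore at least $\|x^\star_{>T}\|\operatorname{dist}(e_1,W)$. Since $\mathbb E\|\Pi_We_1\|^2\le(T+1)(n+m)/d$, the lemma follows for large $d$. □

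**Lemma 5.** *Let $\gamma\le1/35$ and $T\ge1$. There are random quadratic problems satisfying **(all)** and **(full)** on which every method using $T$ calls has, with probability at least $0.9$, error at least*

$$\frac R{85}e^{-405\gamma^2T}\qquad\text{and}\qquad\frac R3e^{-6\gamma T},$$

*respectively.*

*Proof.* We use the following elementary bound, valid for $0<q<1$ and $J\ge2j$:

$$\sum_{j<k\le J}q^{2k}\ge\tfrac12q^{2j}\sum_{1\le k\le J}q^{2k}.\tag{9}$$

*Construction for (all).* We start from the path construction of [17, 18]. We remove its strong convexity and supply it indirectly, through a scaled copy of the variables.

Let $\ell=\lfloor1/(7\gamma)\rfloor$, so that $\ell\ge5$ and $\ell\ge1/(9\gamma)$. Put $\nu=6/\ell^2$, and let $q\in(0,1)$ solve $(1-q)^2=\nu q$. Then $1-q\le\sqrt6/\ell<1/2$ and $q\ge e^{-5/\ell}$. Let $J=\max\{\ell,2\lceil T/\ell\rceil\}$. For $u,w\in\mathbb R^{J\times3\ell}$, with $u_{0,j}=a$ a constant, consider

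$$\begin{aligned}\min\quad&\frac14\sum_{k=1}^J\sum_{j=1}^\ell(u_{k,j}-u_{k-1,2\ell+j})^2+\frac{1-q}4\sum_{j=1}^\ell u_{J,2\ell+j}^2+\frac12\|w\|^2\\ \text{s.t.}\quad&\tfrac14Du=0,\qquad\tfrac14(w-u/\ell)=0.\end{aligned}$$

Here $(Du)_{k,j}=u_{k,j+1}-u_{k,j}$ for $j<3\ell$. Each variable appears in at most one square, so $\|Q\|\le1$. Also $\|A\|^2\le6/16$.

*Error bounds.* For a primal displacement $\Delta=(\Delta_u,\Delta_w)$,

$$\|\Delta_w\|\le\|Q\Delta\|,\qquad\|\Delta_u\|\le\ell(\|\Delta_w\|+4\|A\Delta\|).$$

Hence $\|\Delta\|\le5\ell(\|Q\Delta\|^2+\|A\Delta\|^2)^{1/2}$.

For a dual vector $y=(p,\lambda)$ we have $4A^Ty=(D^Tp-\lambda/\ell,\ \lambda)$ and $\|D^Tp\|\ge2\sin(\frac\pi{6\ell})\|p\|\ge\|p\|/\ell$. Hence $\|y\|\le7\ell\|A^Ty\|$. These two estimates show that the saddle point is unique and that (3) holds on its entire cross.

*The solution.* Feasible points have $u_{k,j}=\theta_k$ for all $j$. With $\theta_0=a$, their objective value is

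$$\frac\ell4\Big[\sum_{k=1}^J(\theta_k-\theta_{k-1})^2+(1-q)\theta_J^2+\nu\sum_{k=1}^J\theta_k^2\Big].$$

Differentiation shows that the minimizer is $\theta_k=aq^k$. At this point, the three terms in brackets are at most $2\nu$, $\nu$ and $\nu$ times $\sum_{k\ge1}\theta_k^2$, where the second bound uses $J\ge\ell$. So $f(x^\star)\le2\|u^\star\|^2/\ell^2$.

Since $f$ is nonnegative and $1$-smooth, $\|A^Ty^\star\|=\|\nabla f(x^\star)\|\le\sqrt{2f(x^\star)}$. It follows that $\|y^\star\|\le14\|u^\star\|$ and $\|z^\star\|\le15\|u^\star\|$. Choose $a$ so that $\|u^\star\|=R/15$.

*Levels.* Give each variable and multiplier indexed by $(k,j)$ the level

$$(k-1)\ell+\min\{\max\{j-\ell,1\},\ell\}.$$

The matrix $Q$ is block diagonal, and each block involves at most two adjacent levels. Thus the problem is layered. All coordinates with $k>\lceil T/\ell\rceil$ have level above $T$. By (9),

$$\|x^\star_{>T}\|\ge\frac R{15\sqrt2}\,q^{\lceil T/\ell\rceil}\ge\frac R{30\sqrt2}\,e^{-5T/\ell^2}.$$

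Lemmas 4 and 1 give the first claim.

*Construction for (full).* Take $f=0$, $q=1-3\gamma$, and the constraints $\frac13(x_i-qx_{i-1})=0$ for $1\le i\le2T$. Choose the constant $x_0$ so that $\|x^\star\|=R$. The singular values of $A$ lie in $[\gamma,2/3]$, so (3) holds everywhere and $y^\star=0$. Give index $i$ the level $i$, and apply (9) with Lemmas 4 and 1. □

The matching upper bounds use familiar restart arguments; see [5, 7, 14].

**Lemma 6.** *The upper bounds in Theorem 1 and Corollary 1 are attained by deterministic methods.*

*Proof.* A linearized PDHG step $z^+=\mathcal Tz$ takes at most three calls:

$$x^+=\operatorname{prox}_{\tau h}\big(x-\tau(\nabla f(x)+A^Ty)\big),\qquad y^+=\big[y+\sigma(A(2x^+-x)-b)\big]_+.$$

Assume $1/\tau-\sigma\ge1$, and set $\|z\|_P^2=\|x\|^2/\tau+\|y\|^2/\sigma-2y^TAx$. Then $\mathcal T$ is nonexpansive in this norm and its fixed points are the saddle points [4]. By [2, proof of Theorem 1],

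$$\mathcal L(x^+,\hat y)-\mathcal L(\hat x,y^+)\le\tfrac12\|\hat z-z\|_P^2-\tfrac12\|\hat z-z^+\|_P^2\qquad(\hat z\in\mathcal Z).$$

So the average $Z=(X,Y)$ of $N$ steps from $z^0$ satisfies

$$\mathcal L(X,\hat y)-\mathcal L(\hat x,Y)\le\frac1{2N}\|\hat z-z^0\|_P^2.\tag{10}$$

All three methods start at the origin. The first two use $\tau=\sigma=1/2$, for which $\|z\|^2\le\|z\|_P^2\le3\|z\|^2$. Their iterates, and the projections of these iterates onto $\mathcal Z^\star$, stay within $\sqrt3R$ of $\bar z$.

*Full error bound.* Doubling the stepsize at most doubles the length of a proximal gradient step. Hence $\|F_x\|\le2\|x-x^+\|$ and $\|F_y\|\le2\|y-y^+\|+2\|x-x^+\|$, so $\|F(z)\|\le4\|z-\mathcal Tz\|$. Halpern's iteration $z^{k+1}=\frac1{k+2}z^0+\frac{k+1}{k+2}\mathcal Tz^k$ satisfies

$$\|z^k-\mathcal Tz^k\|_P\le\frac2{k+1}\|z^0-z^\star\|_P$$

for every fixed point $z^\star$ [12]. By (3), $\lceil28/\gamma\rceil$ steps halve the distance to $\mathcal Z^\star$. We then restart.

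*Growth at all centers.* Let $z^\star$ be the saddle point nearest to $z^0$. For $N\ge6$, (10) gives $G(Z;z^\star)\le3\|z^0-z^\star\|^2/N$. By (4), $N=\lceil12/\alpha\rceil$ steps halve the distance to $\mathcal Z^\star$. We then restart from $Z$.

*Growth at $\bar z$ only.* Suppose $\|x^0-x^\star\|\le r\le R$ for some $x^\star\in\mathcal X^\star$. Take $y^0=0$, $\tau=r/(2R)$ and $\sigma=R/r$. Then

$$\|(x^\star,\hat y)-z^0\|_P^2\le3Rr+\frac{2r}R\|\hat y\|^2\le7Rr+4\|\hat y-\bar y\|^2.\tag{11}$$

Since $\mathcal L(x^\star,Y)\le\mathcal L^\star$, (10) and (11) give $G((X,\bar y);\bar z)\le4Rr/N$ for $N\ge4$. By (4), $N=\lceil16R/(\alpha r)\rceil$ steps give $\operatorname{dist}(X,\mathcal X^\star)\le r/2$, provided that $\|(X,\bar y)\|\le7R$. Running this for $r=R,R/2,\dots$ costs $O(R/(\alpha\varepsilon))$ steps in total.

To check the norm condition, use the first inequality of (11) at $\hat y=\bar y$, together with $\|z\|_P^2\ge(R/r)\|x\|^2$. Nonexpansiveness gives $\|X-x^\star\|\le\sqrt5\,r$. Each phase therefore moves by at most $(1+\sqrt5)r$, and $\|X\|\le6.5R$ throughout.

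By Lemma 2, the last two cases cover **(all)** and **(one)** with $\alpha=\gamma^2/4$. □

*Proof of Theorem 1 and Corollary 1.* Lemma 6 gives the upper bounds. By averaging, Lemmas 3 and 5 provide for each method a fixed problem on which it has the stated error with probability at least $0.9$. Solving for $T$ gives the lower bounds in Theorem 1.

The restriction on $T$ in Lemma 3 is harmless. A shorter run can be padded to $\lceil1/(18\gamma^2)\rceil\le1/(17\gamma^2)$ calls, where the error still exceeds $R/100$. By Lemma 2, the same examples with $\gamma=2\sqrt\alpha$ give the lower bounds in Corollary 1. □

The dimensions of our examples grow with $T$. We do not determine the complexity under **(one)** when $h=0$.

## 4 Application: A Fisher Market on a Path

The gap between the constants in **(full)** and **(all)** already occurs in a simple Fisher market. Take $N\ge3$ consumers and $N-1$ goods, each with supply $2$. Consumer $i$ has utility coefficient $1$ for goods $i-1$ and $i$, when they exist, and variables with zero utility are omitted. The budgets are $w_1=w_N=1$ and $w_i=2$ otherwise. The equilibrium problem is

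$$\min_{x\ge0}\ -\sum_iw_i\log\sum_jx_{ij}\quad\text{s.t.}\quad\sum_ix_{ij}=2\ \text{ for all }j,$$

and $z^\star=(\mathbf 1,\mathbf 1)$ is a saddle point. The objective is only locally smooth. We therefore consider *local* constants, meaning the lower limits of the ratios in (3) and (4) as $z\to z^\star$.

**Proposition 1.** *In this market, the local error-bound constant is $\Theta(1/N)$ on the cross, but at most $\pi^2/N^2$ on the whole space. The local growth constant of $G$ is $\Theta(1/N^2)$.*

*Proof.* The Hessian $Q$ at $x^\star$ averages each consumer's variables, so $Q^2=Q$. For a displacement $\Delta$, put $e_{2j-1}=\Delta_{j,j}$, $e_{2j}=-\Delta_{j+1,j}$ and $e_0=e_{2N-1}=0$. Then

$$\|Q\Delta\|^2+\|A\Delta\|^2=\sum_i\frac{(e_{2i-1}-e_{2i-2})^2}{w_i}+\sum_j(e_{2j}-e_{2j-1})^2.$$

This is within a factor two of the Dirichlet energy of a path, so its least eigenvalue is $\Theta(N^{-2})$. Up to $o(\|\Delta\|^2)$, it equals both $\|F(x^\star+\Delta,y^\star)\|^2$ and $2\mathcal P(x^\star+\Delta)$.

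On the dual side, $\|F(x^\star,y^\star+v)\|=\sqrt2\|v\|$ for small $v$, and

$$\mathcal D(y^\star+v)=\tfrac12v^TA(Q+I)^{-1}A^Tv+o(\|v\|^2)\ge\big(\tfrac12-o(1)\big)\|v\|^2.$$

This proves that $z^\star$ is the only saddle point, and gives the first and last claims.

Let $\Pi$ be the projection onto $\ker A$. Let $\Delta\in\ker A$ be an eigenvector for the least eigenvalue $\lambda$ of $\Pi Q$ on that subspace. Testing with $e_{2j-1}=e_{2j}=\sin(\pi j/N)$ shows that $\lambda\le\pi^2/N^2$. Choose $v$ with $A^Tv=-(I-\Pi)Q\Delta$. Then $F(z^\star+\theta(\Delta,v))=(\theta\lambda\Delta,0)+o(\theta)$, which gives the second claim. □

Thus squaring the cross constant, as the proof in [13] permits, gives the correct order of growth here. Squaring the full constant, as its statement does, gives at most $O(N^{-4})$.

Our results relate to earlier work as follows.

- The order of $T_{\rm full}$ is known from linear equations [15], sharp linear programs [1] and restarted Halpern iterations [5].
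- The linear rates under smoothed-gap growth in [7, 14] assume growth at every center. Relations between primal bounds, dual bounds and KKT subregularity are proved in [6, 10]. An example in [20] shows that curvature at one multiplier need not give a uniform error bound. We know of no earlier oracle lower bound under **(one)**.
- For span-restricted methods, [17, 18] give $\Omega(\gamma^{-3/2}\log(1/\varepsilon))$ when the strong convexity modulus and the least nonzero singular value of $A$ both equal $\gamma$. Bounds of order $\gamma^{-2}$ appear in [8, 11]. They use curvature in both variables, whereas (2) is linear in $y$.
- Ouyang and Xu [16] prove sublinear lower bounds for strongly convex problems with linear constraints, with no control on the dual error-bound constant. In Lemma 3, the dual constant is $1/2$ and the primal constant is $\gamma$ for every $T$.
- Hiding a chain in random directions follows [19]. The lazy sampling in Lemma 4 is related to the block Krylov reduction of [3]. The smoothed gap itself originates in [9].

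## References

[1] D. Applegate, O. Hinder, H. Lu, and M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. arXiv:2105.12715.

[2] A. Chambolle and T. Pock. On the ergodic convergence rates of a first-order primal-dual algorithm. *Mathematical Programming*, 159, 2016.

[3] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.

[4] L. Condat. A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. *Journal of Optimization Theory and Applications*, 158, 2013.

[5] J. Diakonikolas. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. *COLT*, 2020.

[6] L. Ding, H. Lu, and J. Yang. On the local linear convergence of operator splitting methods for conic programming. arXiv:2608.16054.

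[7] O. Fercoq. Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient. arXiv:2206.03041.

[8] D. Kovalev and E. Borodich. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms. Preprint, 2024.

[9] Q. Tran-Dinh, O. Fercoq, and V. Cevher. A smooth primal-dual optimization framework for nonsmooth composite convex minimization. *SIAM Journal on Optimization*, 28, 2018.

[10] Jiani Li and Qingna Li. Primal-dual error bounds and KKT metric subregularity in convex composite optimization. arXiv:2610.08587.

[11] M. Li and P. Grigas. Direct spectral acceleration of first-order methods for saddle point problems with bilinear coupling. arXiv:2602.23727.

[12] F. Lieder. On the convergence rate of the Halpern-iteration. *Optimization Letters*, 15, 2021.

[13] Huikang Liu and Jiajin Li. Bridging primal and primal-dual analyses: from error bounds to quadratic growth. Preprint.

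[14] H. Liu, Y. Huang, H. Li, D. Ge, and Y. Ye. PDHCG: a scalable first-order method for large-scale competitive market equilibrium computation. arXiv:2506.06258.

[15] A. Nemirovsky. Information-based complexity of linear operator equations. *Journal of Complexity*, 8, 1992.

[16] Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Mathematical Programming*, 185, 2021.

[17] A. Salim, L. Condat, D. Kovalev, and P. Richtárik. An optimal algorithm for strongly convex minimization under affine constraints. *AISTATS*, 2022.

[18] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.

[19] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[20] Semismooth Newton methods for convex–linear minimax optimization with residual-scaled dual face correction. arXiv:2612.08853.
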